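# Worst-case optimal error bounds and the exact smallness threshold for quasistatic contact problems of two elastic bodies

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how far the gap-function error bounds of Tam and Chen for the frictional contact of two elastic bodies can be improved. Fix two Lipschitz bodies in dimension two or three, fix the monotonicity and Lipschitz constants, and consider all data with these constants. An explicit Steklov-type number $\Lambda$ is the exact threshold for this class. If $\Lambda<1$, any solution obeys an error bound with leading constant $1/(1-\Lambda)$ and an explicit growth exponent, for all regularization parameters. The exponent is optimal over the class. So is the constant, when the parameters do not exceed the reciprocals of the monotonicity constants. If $\Lambda=1$, no bound of this form holds uniformly. If $\Lambda>1$, some data with linear anisotropic elasticity admit two solutions. If the first body is smooth and friction is needed to reach the threshold, such examples require unbounded stiffness contrast as $\Lambda\downarrow1$.

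**KEYWORDS** Coupled variational-hemivariational inequalities; gap function; error bound; smallness condition; non-uniqueness

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 47J20; 65M15; 74M10; 74M15

## 1. Introduction

We begin with the notation needed to state the problem. Let $T>0$, $k\in\{2,3\}$, $p\in\{1,2\}$ and $p'=3-p$. The bodies $\mathbb B_1,\mathbb B_2\subset\mathbb R^k$ are disjoint, bounded, connected Lipschitz domains. Each $\partial\mathbb B_p$ is split into measurable parts $\Sigma_1^p,\Sigma_2^p,\Sigma_3^p,\Sigma_4$, where $\operatorname{meas}(\Sigma_1^p)>0$ and $\Sigma_4$ is common to both bodies. Subscripts $\nu$ and $\tau$ denote normal and tangential components, and $\varepsilon$ is the linearized strain. For constants $g_p>0$, put

$$V_p=\{v\in H^1(\mathbb B_p;\mathbb R^k): v=0\text{ on }\Sigma_1^p\},\qquad K_p=\{v\in V_p: v_\nu\le g_p\text{ on }\Sigma_3^p\}.$$

The space $V_p$ has inner product $(v,w)=\int_{\mathbb B_p}\varepsilon(v):\varepsilon(w)$ and norm $\|\cdot\|$, and is identified with its dual. We write $V=V_1\times V_2$. The following model is due to Hao-Wang-Han [1]; see also [2, Problem 4.2].

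**Problem 1.1:** Find $u\in C([0,T];L^2(\Sigma_3^1))$ and $\theta\in C([0,T];K_1\times K_2)$ such that, for all $t\in[0,T]$,

$$u(t)=u_0+\int_0^t\mathcal Q(s,u(s),\theta^1_\nu(s))\,ds,\tag{1}$$

$$\mathcal F_p(t,v)\ge0\qquad\text{for all }v\in K_p,\ p=1,2.\tag{2}$$

Here, with $\gamma=v-\theta^p(t)$ and the argument $t$ omitted,

$$\mathcal F_p(t,v)=\int_{\mathbb B_p}\mathcal A^p(\varepsilon(\theta^p)):\varepsilon(\gamma)-(f^p,\gamma)+\int_{\Sigma_3^p}j_p^\circ(\theta^p_\nu;\gamma_\nu)+\int_{\Sigma_4}J_p^\circ(\theta^{p'}_\nu,\theta^p_\nu;\gamma_\nu)+\mathcal H_p,$$

$$\mathcal H_1=\int_{\mathbb B_1}\Big(\int_0^t\mathcal L(t-s)\varepsilon(\theta^1(s))\,ds\Big):\varepsilon(\gamma)+\int_{\Sigma_3^1}\Big(u\gamma_\nu+\mathcal G(\theta^1_\nu)(|v_\tau|-|\theta^1_\tau|)\Big),$$

and $\mathcal H_2=\varphi(v)-\varphi(\theta^2)$. The symbol $\circ$ marks Clarke's directional derivative in the last variable.

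Regularized gap functions go back to Fukushima [3], and Yamashita-Fukushima [4] used them to obtain global error bounds. Such bounds were carried over to differential variational-hemivariational inequalities in [5, 6], and to coupled systems by Tam-Chen [2]. For Problem 1.1, the bound in [2, Theorem 4.4] has the form

$$\frac1{\mathbf C_1}\Big(\mho(t)+\frac{\mathbf C_2}{\mathbf C_1}\int_0^te^{(\mathbf C_2/\mathbf C_1)(t-s)}\mho(s)\,ds\Big),\tag{3}$$

where $\mho$ combines the square roots of two gap functions. It requires sufficiently large regularization parameters and a coupling ratio below $1/2$, or below $1/\sqrt2$ when (1) is absent. Moreover, $\mathbf C_2$ grows exponentially with $T$.

For a single body, sufficient smallness conditions are often expressed through trace eigenvalues; see [7]. In the opposite direction, Hild [8] and Hassani-Hild-Ionescu-Sakki [9] found multiple solutions of Signorini–Coulomb problems in particular configurations. Ballard-Iurlano [10] studied a critical friction level for continuity in time of planar Signorini–Coulomb evolutions. To our knowledge, a smallness condition that is sharp on every geometry has not been given for the class considered here, even for one body.

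This paper makes two contributions.

- We define numbers $\Lambda$ and $\lambda_*$ from the geometry and the constants in the hypotheses. When $\Lambda<1$, we prove a bound of the form (3) with $\mathbf C_1=1-\Lambda$ and $\mathbf C_2/\mathbf C_1=\lambda_*$, for all regularization parameters (Theorem 3.1).
- We prove matching lower bounds **on every geometry**, for the class of all data with the given constants. The exponent $\lambda_*$ cannot be lowered, nor can $1/(1-\Lambda)$ in an explicit range of parameters. No uniform bound of the form (3) holds at $\Lambda=1$ (Theorem 3.4), and uniqueness fails for $\Lambda>1$ (Theorem 3.5).

The main obstacle is friction. The Euler equation of a field attaining $\Lambda$ divides the friction term between the normal and tangential tractions, which is not how the friction law acts. The material must therefore be designed together with the boundary laws.

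Section 2 lists the hypotheses and defines $\Lambda$ and $\lambda_*$. Section 3 proves the upper and lower bounds. Section 4 applies them to the conditions of [2], to two blocks, and to materials of bounded contrast.

## 2. Preliminaries and hypotheses

We use Korn's inequality and the fact that, for $k\le3$, the trace map on $V_p$ is compact into $L^2$ and bounded into $L^4$.

A *Hooke tensor* is a bounded measurable field $\mathbb C(x)$ of self-adjoint maps on symmetric matrices. It induces an operator $C$ on $V_p$ by $(Cv,\gamma)=\int\mathbb C\varepsilon(v):\varepsilon(\gamma)$.

Fix constants $a_p,m_p,\ell>0$ and $\mu_p,L,b\ge0$. All data depend measurably on the position $x$, which is suppressed.

$\underline{\mathfrak h(\mathcal A)}$: $\mathcal A^p(t,\xi)$ is continuous, $|\mathcal A^p(t,\xi)|\le c(x)+c'|\xi|$ for some $c\in L^2(\mathbb B_p)$ and $c'>0$, and
$$(\mathcal A^p(t,\xi)-\mathcal A^p(t,\bar\xi)):(\xi-\bar\xi)\ge a_p|\xi-\bar\xi|^2.$$

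$\underline{\mathfrak h(\mathcal L)}$: $\mathcal L$ is a measurable symmetric tensor field of operator norm at most $\ell$.

$\underline{\mathfrak h(J)}$: $j_p(\beta)$ and $J_p(\zeta,\beta)$ are uniformly Lipschitz in $\beta$, $J_p$ is continuous in $\zeta$, and
$$j_p^\circ(\beta;\bar\beta-\beta)+j_p^\circ(\bar\beta;\beta-\bar\beta)\le\mu_p|\beta-\bar\beta|^2,$$
$$J_p^\circ(\zeta,\beta;\bar\beta-\beta)+J_p^\circ(\bar\zeta,\bar\beta;\beta-\bar\beta)\le m_p(|\zeta-\bar\zeta|+|\beta-\bar\beta|)|\beta-\bar\beta|.$$

$\underline{\mathfrak h(\mathcal G)}$: $\mathcal G\ge0$ is $L$-Lipschitz and $\mathcal G(0)\in L^2(\Sigma_3^1)$.

$\underline{\mathfrak h(\mathcal Q)}$: $\mathcal Q(t,\zeta,\beta)\ge0$ is defined for $\zeta\ge0$, measurable in $t$, zero for $\beta\le0$, and $b$-Lipschitz in each of $\zeta$ and $\beta$. Also $0\le u_0\in L^2(\Sigma_3^1)$.

$\underline{\mathfrak h(f)}$: $f^p(t)\in V_p$ represents a body force and a traction on $\Sigma_2^p$, both in $C([0,T];L^2)$. The functional $\varphi$ is a convex continuous integral of the strain.

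Let $\mathfrak D$ be the class of all such data. If $v_\nu=0$ on $\Sigma_3^1$ for every $v\in V_1$, then $u\equiv u_0$, and we take $b=0$.

**Remark 2.1:** These are the hypotheses of [2, Section 4], with integrability made explicit and without a smallness condition. Our $a_p,\mu_p,m_p,L,b,\ell$ correspond to $m_{\mathcal A^p},m_{j_\nu^p},m_{J_\nu^p},L_{\mathcal G_b},L_{\mathcal Q},a_{\mathcal S_1}$ there.

For $w\in V$, define

$$D_p(w)=\mu_p\int_{\Sigma_3^p}|w^p_\nu|^2+m_p\int_{\Sigma_4}|w^p_\nu|(|w^1_\nu|+|w^2_\nu|)+\delta_{p1}L\int_{\Sigma_3^1}|w^1_\nu||w^1_\tau|,$$

where $\delta_{p1}$ is the Kronecker symbol, and set

$$\|w\|_V^2=\sum_p\frac{a_p}{m_p}\|w^p\|^2,\qquad D=\frac{D_1}{m_1}+\frac{D_2}{m_2},\qquad\Lambda=\sup_{\|w\|_V=1}D(w).\tag{4}$$

With these weights, the interface part of $D$ is the square $\int_{\Sigma_4}(|w^1_\nu|+|w^2_\nu|)^2$. For $\lambda>b$, let

$$R_\lambda(w)=\frac1{m_1}\Big(\frac\ell\lambda\|w^1\|^2+\frac b{\lambda-b}\int_{\Sigma_3^1}|w^1_\nu|^2\Big).$$

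The supremum of $D+R_\lambda$ on the unit sphere is continuous and nonincreasing in $\lambda$. It tends to $\infty$ as $\lambda\downarrow b$ and to $\Lambda$ as $\lambda\to\infty$. Hence, when $\Lambda<1$, we may define

$$\lambda_*=\min\{\lambda>b:\ D(w)+R_\lambda(w)\le\|w\|_V^2\text{ for all }w\in V\}.\tag{5}$$

At $\lambda_*$ the supremum equals $1$. Neither $\Lambda$ nor $\lambda_*$ depends on $T$.

**Proposition 2.1:** *(i) Some $w\ne0$ satisfies $D_p(w)=\Lambda a_p\|w^p\|^2$ for $p=1,2$.*

*(ii) If $\Lambda<1$, some $w\neq0$ satisfies $D_1(w)+m_1R_{\lambda_*}(w)=a_1\|w^1\|^2$ and $D_2(w)=a_2\|w^2\|^2$.*

**Proof:** (i) Since $D$ is weakly sequentially continuous, the supremum in (4) is attained at some $w$. On $(0,\infty)^2$, the function $(r_1,r_2)\mapsto(\Lambda\|\cdot\|_V^2-D)(r_1w^1,r_2w^2)$ is a nonnegative quadratic polynomial vanishing at $(1,1)$. Its partial derivatives vanish there, which gives the two identities.

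(ii) The same differentiation applies once some $w\neq0$ gives equality in (5) at $\lambda_*$. Since $D\ge0$, we have $a_1\ge\ell/\lambda_*$. If $a_1=\ell/\lambda_*$, every $(w^1,0)$ gives equality. Otherwise $\|\cdot\|_V^2-D-R_{\lambda_*}=N'-D'$, where $N'$ is an equivalent squared norm and $D'$ is weakly sequentially continuous. Take unit vectors $w_j\rightharpoonup w$ with $(N'-D')(w_j)\to0$. Then $D'(w)=\lim N'(w_j)>0$ and $D'(w)\ge N'(w)$, as required. ∎

Given $w\in V$, let $S=\operatorname{sgn}(w^1_\nu w^2_\nu)$ on $\Sigma_4$, with $\operatorname{sgn}0=0$. Let $n$ be a measurable unit tangent field on $\Sigma_3^1$ with $n\cdot w^1=|w^1_\tau|$. Define continuous maps $\pi_p:V\to V_p$ and $P:V_1\to V_1$ by

$$(\pi_p(v),\gamma)=\mu_p\int_{\Sigma_3^p}v^p_\nu\gamma_\nu+m_p\int_{\Sigma_4}(v^p_\nu+Sv^{p'}_\nu)\gamma_\nu+\delta_{p1}L\int_{\Sigma_3^1}|v^1_\nu|\,n\cdot\gamma$$

and $(Pv,\gamma)=\int_{\Sigma_3^1}v_\nu\gamma_\nu$. Then

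$$(\pi_p(w),w^p)=D_p(w),\qquad\text{and}\qquad\pi_p(w)=0\ \text{ if }w^p=0.\tag{6}$$

## 3. Main results

A pair $(u,\theta)$ in the spaces of Problem 1.1 is *admissible* if it satisfies (1). For $\omega_1,\omega_2>0$, its regularized gap functions, as in [2], are

$$\Delta_p(t)=\sup_{v\in K_p}\Big(-\mathcal F_p(t,v)-\frac1{2\omega_p}\|v-\theta^p(t)\|^2\Big)\ge0.$$

They are measurable, since the supremum may be taken over a countable dense set. We put

$$\mho(t)=\Big(\sum_p\frac{2\Delta_p(t)}{m_p\min\{1,a_p\omega_p\}}\Big)^{1/2},\qquad\varpi=\max\{1,a_1\omega_1,a_2\omega_2\}^{1/2}.$$

This $\mho$ is equivalent to the one in [2], with constants independent of $T$.

**Theorem 3.1:** *Let $\Lambda<1$ and $\omega_1,\omega_2>0$. Suppose that $(u^*,\theta^*)$ solves Problem 1.1 with data in $\mathfrak D$. Then every admissible pair satisfies, for all $t\in[0,T]$,*

$$\|\theta(t)-\theta^*(t)\|_V\le\frac1{1-\Lambda}\Big(\mho(t)+\lambda_*\int_0^te^{\lambda_*(t-s)}\mho(s)\,ds\Big),\tag{7}$$

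$$\|u(t)-u^*(t)\|_{L^2(\Sigma_3^1)}\le\Big(\frac{bm_1\lambda_*}{1-\Lambda}\Big)^{1/2}\int_0^te^{\lambda_*(t-s)}\mho(s)\,ds.\tag{8}$$

*In particular, there is at most one solution.*

The proof uses two familiar devices: testing the gap function inside a segment (cf. [11]) and a storage function in the sense of Willems [12].

**Proof:** Write $w=\theta-\theta^*$, $\lambda=\lambda_*$, $\delta=1-\Lambda$, and

$$y(t)=\int_0^t\|w^1(s)\|\,ds,\qquad z(t)=\int_0^te^{b(t-s)}|w^1_\nu(s)|\,ds\in L^2(\Sigma_3^1).$$

Gronwall's inequality, applied pointwise to (1), gives $|u-u^*|\le bz$. Put $h_1=\ell y\|w^1\|+b\int_{\Sigma_3^1}z|w^1_\nu|$ and $h_2=0$.

Let $\mathcal F_p^*$ be the functional associated with the solution. The hypotheses yield

$$\mathcal F_p(t,\theta^{*p})+\mathcal F^*_p(t,\theta^p)\le-d_p,\qquad d_p:=a_p\|w^p\|^2-D_p(w)-h_p.$$

Hence $\mathcal F_p(t,\theta^{*p})\le-d_p$. The function $\mathcal F_p(t,\cdot)$ is convex and vanishes at $\theta^p$. With $\bar\omega_p=\min\{\omega_p,1/a_p\}$, the test point $\theta^p-rw^p$ therefore gives

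$$\Delta_p\ge rd_p-\frac{r^2}{2\bar\omega_p}\|w^p\|^2,\qquad0\le r\le1.$$

If $d_p>0$, take $r=\bar\omega_pd_p/\|w^p\|^2\le1$. In all cases we get $d_p\le(2\Delta_p/\bar\omega_p)^{1/2}\|w^p\|$. Divide by $m_p$, add, and use the Cauchy–Schwarz inequality:

$$q^2:=\|w\|_V^2-D(w)\le\mho\|w\|_V+h_1/m_1,\qquad q\ge0.\tag{9}$$

By (4) and (5), $q^2\ge\delta\|w\|_V^2$ and $q^2\ge R_\lambda(w)$. Set

$$W=\frac{\ell y^2+b\|z\|_{L^2}^2}{m_1},\qquad c=\Big(\frac{\ell\lambda y^2+b(\lambda-b)\|z\|_{L^2}^2}{m_1}\Big)^{1/2}\le\sqrt{\lambda W}.$$

Again by Cauchy–Schwarz, $h_1/m_1\le c\,R_\lambda(w)^{1/2}\le cq$. Thus (9) implies

$$q\le\mho/\sqrt\delta+c.\tag{10}$$

Since $y'=\|w^1\|$ and $z'=bz+|w^1_\nu|$,

$$\tfrac12W'-\lambda W=h_1/m_1-c^2\le c(q-c)\le\sqrt{\lambda W/\delta}\;\mho.$$

Integrating the resulting inequality for $\sqrt{W+\epsilon}$ and letting $\epsilon\downarrow0$, we obtain

$$\sqrt{W(t)}\le\sqrt{\lambda/\delta}\int_0^te^{\lambda(t-s)}\mho(s)\,ds.$$

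Now (7) follows from (10) and $\|w\|_V\le q/\sqrt\delta$. Estimate (8) follows from $b\|z\|_{L^2}\le\sqrt{bm_1W}$. ∎

For the lower bounds, we need a material that responds to a given load with nearly a given displacement. That high contrast allows such freedom in three-dimensional elasticity was discovered by Camar-Eddine-Seppecher [13]. We prove the form needed here directly. The argument uses the standard description of fields whose strain has a fixed direction; see [14, Section 2].

**Lemma 3.2:** *Let $w,F\in V_p$ satisfy either $w=F=0$, or $w\ne0$ and $(F,w)\ge a_p\|w\|^2$. For each $\eta>0$ there is a Hooke tensor $\mathbb C\ge a_pI$ such that:*

*(i) some bounded $v\in V_p$ satisfies $\|v-w\|+\|Cv-F\|<\eta$;*

*(ii) if $w\in K_p$, the minimizer of $\frac12(C\gamma,\gamma)-(F,\gamma)$ over $K_p$ lies within $\eta$ of $w$.*

**Proof:** We may assume $w\ne0$. Put $\alpha=(F,w)/\|w\|^2\ge a_p$ and $y=F/\alpha-w$, so that $y\perp w$. For a closed subspace $Y\subset V_p$, let $\varrho(Y)=\max\{(y,v):v\in Y,\ \|v\|\le1\}$. For $w'\in X:=w+H_0^1(\mathbb B_p;\mathbb R^k)$, consider the closed subspace

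$$Z(w')=\{v\in V_p:\ \varepsilon(v)(x)\in\mathbb R\,\varepsilon(w')(x)\text{ a.e.}\}.$$

Call $(w',Y)$ *good* if the infimum of $\varrho(Z(\cdot))$ over every neighbourhood of $w'$ in $X$ is at most $\varrho(Y)$. Each pair $(w',Z(w'))$ is good, and we have the following limit rule.

$(*)$ *Suppose that the pairs $(w_j,Y_j)$ are good, $w_j\to w'$, and all weak cluster points of bounded sequences $v_j\in Y_j$ lie in $Y$. Then $(w',Y)$ is good.*

Indeed, weak compactness gives $\limsup\varrho(Y_j)\le\varrho(Y)$. Steps 1–4 show that $(w,\mathbb Rw)$ is good.

*Step 1. Approximation.* Fix a connected open set $O\Subset\mathbb B_p$ on which $\varepsilon(w)\not\equiv0$, and $\chi\in C_c^\infty(\mathbb B_p)$ equal to $1$ near $\overline O$. For $h=2^{-N}$, the hyperplanes $x_i\in h\mathbb Z$ and $x_i-x_j\in h\mathbb Z$ define nested triangulations. The open simplices meeting $O$ will be called *cells*. Any two cells are joined by a chain of cells sharing facets.

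We claim that $w$ is a limit in $X$ of fields $\hat w=(1-\chi)w+\chi z$, with $z$ continuous and piecewise affine, that have two properties.

(a) On each cell $U$ we have $\chi=1$. The strain $E_U$ of $\hat w$ is nonsingular, and its quadratic form does not vanish identically on the direction space of any facet.

(b) Near some vertex in $O$, taken as the origin, $z=\text{const}+z_0+\kappa x$ with $0<\kappa<1$. Here $z_0=(x_2,x_1)$ if $k=2$, and $z_0=x+\frac12(|x_1|\mathbf e_2+|x_2|\mathbf e_3)$ if $k=3$.

To see this, start from a piecewise affine $H^1$ approximation $z$ of $w$ and refine the mesh. Replace its values at the nodes $h\{-1,0,1\}^k$ by those of $z(0)+z_0$. This changes $z$ by $O(h^{k/2})$ in $H^1$. Finally add $\kappa x$ with $\kappa$ small; all but finitely many $\kappa$ give (a).

Let $Y_O(\hat w)$ be the space of $v\in V_p$ such that $\varepsilon(v)=c\,\varepsilon(\hat w)$ on $O$ for some constant $c$. Suppose that $v$ is affine on each cell, with strain $c_UE_U$. The tangential strains of $v$ and $\hat w$ are continuous across facets, so (a) forces all $c_U$ to agree. Hence such a $v$ belongs to $Y_O(\hat w)$.

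*Step 2. The pair $(\hat w,Y_O(\hat w))$ is good if $k=3$.* It suffices to show that each $v\in Z(\hat w)$ is affine on every cell.

Suppose that $\varepsilon(v)=\vartheta(x)E$ on a convex open set, where $E$ is constant and nonsingular. In coordinates with $E=\operatorname{diag}(E_1,E_2,E_3)$, the Saint-Venant equations read

$$E_i\partial_j\partial_l\vartheta=0,\qquad E_i\partial_j^2\vartheta+E_j\partial_i^2\vartheta=0,\qquad\{i,j,l\}=\{1,2,3\}.$$

They force $\nabla^2\vartheta=0$. With $d=\nabla\vartheta$, the field $v$ is then an affine map plus

$$q_{d,E}(x)=(d\cdot x)Ex-\tfrac12(x\cdot Ex)d.$$

Across a plane interface, these quadratic parts must agree on all tangent vectors.

Near the origin, let $(d,E)$ belong to the region $x_1,x_2>0$, and $(d',E')$ to its neighbour across $x_1=0$. By (b), $E$ is positive definite and $(E-E')\xi=\frac12\xi_2\mathbf e_1$ for $\xi\perp\mathbf e_1$. Multiplying $q_{d,E}(\xi)=q_{d',E'}(\xi)$ by $\xi$ shows that $d-d'=\beta\mathbf e_1$ for some $\beta$. The equality then reduces to

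$$(d\cdot\xi)\xi_2=\beta\,\xi\cdot E\xi\qquad(\xi\perp\mathbf e_1).$$

The choice $\xi=\mathbf e_3$ gives $\beta=0$, whence $d_2=d_3=0$. The same argument across $x_2=0$ gives $d_1=0$. So $v$ is affine on one cell.

If a cell adjoins one on which $v$ is affine, its $q_{d,E}$ vanishes on the direction plane $H$ of the common facet. Then $(d\cdot\xi)(\xi\cdot E\xi)=0$ on $H$, so $d\perp H$ by (a). It follows that $(\xi\cdot E\xi)d=0$ on $H$, and $d=0$. Thus $v$ is affine on all cells.

*Step 3. The same pair is good if $k=2$.* The substitution $v\mapsto G^{\mathsf T}v(G\,\cdot)$, with $G$ invertible, changes strains by congruence. On a cell $U$ with indefinite strain we may therefore assume $E_U=\mathbf e_1\otimes\mathbf e_2+\mathbf e_2\otimes\mathbf e_1$.

Take $\chi_j\in C_c^\infty(U)$ equal to $1$ on sets exhausting $U$. Choose dense open sets $A_j\subset\mathbb R$ whose measures tend to zero so quickly that

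$$\psi_j=\chi_j(x)\,(h_j(x_2),h_j(x_1)),\qquad h_j(r)=-2\operatorname{meas}(A_j\cap(-\infty,r)),$$

tends to zero in $H^1$. Add these perturbations to $\hat w$ on all indefinite cells, obtaining $w_j\to\hat w$. Let $v$ be a weak cluster point of a bounded sequence $v_j\in Z(w_j)$.

On an open rectangle $I_1\times I_2\Subset U$ and for large $j$,

$$\varepsilon(w_j)=(1-1_{A_j}(x_1)-1_{A_j}(x_2))E_U.$$

Hence $v_j=(\phi_j(x_2),\gamma_j(x_1))$ there, and $\phi_j'(x_2)+\gamma_j'(x_1)=0$ a.e. where exactly one coordinate lies in $A_j$. Both sets $I_i\cap A_j$ have positive measure. So $\gamma_j'$ is a.e. constant on $I_1\setminus A_j$, and $\phi_j'$ is a.e. constant on $I_2\setminus A_j$. Thus $\varepsilon(v_j)=c_jE_U$ on the rectangle outside a set of vanishing measure, with $c_j$ bounded. It follows that $\varepsilon(v)$ is a constant multiple of $E_U$ on each rectangle, and therefore on $U$.

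On a cell with definite strain, $\varepsilon(v)\in\mathbb RE_U$ a.e., and we may assume $E_U=\pm I$. Then $v$, viewed as a complex function, is holomorphic. Suppose that its trace on an edge is affine. Subtract the complex affine function with that trace and extend by zero across the edge. The result is an $H^1$ solution of the Cauchy–Riemann equations that vanishes on an open set, so it is zero. Hence $v$ is affine on the cell.

By (b) there is an indefinite cell. Consequently $v$ is affine on all cells, and $(*)$ applies.

*Step 4. Passage to the limit.* Let $\hat w\to w$. Since $\varepsilon(w)\not\equiv0$ on $O$, the constants $c$ stay bounded along bounded sequences in $Y_O(\hat w)$. By $(*)$, the pair $(w,Y_O(w))$ is good. Let $O$ increase to $\mathbb B_p$ and apply $(*)$ again. Then $(w,\mathbb Rw)$ is good.

*Step 5. The tensor.* Let $\epsilon>0$. Since $\varrho(\mathbb Rw)=0$, some $w'\in X$ has $\|w'-w\|<\epsilon$ and $\varrho(Z(w'))<\epsilon$. Let $\Pi(x)$ be the orthogonal projection onto $\varepsilon(w')(x)^\perp$, and put

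$$\mathbb C_N=\alpha I+N\Pi,\qquad d_N=C_N^{-1}F-w',\qquad s_N=\big((C_Nd_N,d_N)/\alpha\big)^{1/2}.$$

As $C_Nw'=\alpha w'$, we have $\|d_N\|^2\le s_N^2=(y+w-w',d_N)$. So $s_N$ is bounded and $\Pi\varepsilon(d_N)\to0$ in $L^2$. Along a subsequence, $s_N\to s$ and $d_N\rightharpoonup d\in Z(w')$, with $\|d\|\le s$. Therefore $s^2\le2\epsilon s$.

Fix $N$ with $s_N<3\epsilon$. Then $\tilde w=C_N^{-1}F$ lies within $4\epsilon$ of $w$, and its componentwise truncations converge to it in $V_p$. This gives (i) for small $\epsilon$. In (ii), the minimizer is the projection of $\tilde w$ onto $K_p$ in the energy norm of $C_N$. Since $w'\in K_p$, it lies within $s_N$ of $\tilde w$, and hence within $7\epsilon$ of $w$. ∎

The next lemma constructs boundary laws that nearly attain all the inequalities in the hypotheses at once.

**Lemma 3.3:** *Let $\pi_p$ be associated with some $w\in V$. Take Hooke tensors $\mathbb C_p\ge a_pI$, a bounded $v\in V$, numbers $\ell'\in[0,\ell]$ and $b'\in[0,b]$, and a continuous $\sigma:[0,T]\to(0,\infty)$. Let $\rho'=b'(\rho+\sigma)$ with $\rho(0)=0$, and define*

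$$r_1=\sigma\,(C_1v^1-\pi_1(v))-\ell'\Big(\int_0^t\sigma\Big)v^1-\rho\,Pv^1,\qquad r_2=\sigma\,(C_2v^2-\pi_2(v)).$$

*For every $\eta>0$ there are $s>0$, data in $\mathfrak D$, a solution $(u^*,\theta^*)$ and an admissible pair $(u,\theta)$ such that, on $[0,T]$,*

$$\theta-\theta^*=s\sigma v,\qquad\mho^2\le\varpi^2s^2\sum_p\frac{(\|r_p\|+\eta)^2}{a_pm_p}.\tag{11}$$

**Proof:** Let $0<\epsilon<1/4$. Choose a smooth vector field $Y$ on $\mathbb R^k$ such that

$$\Gamma=\{x\in\Sigma_3^1:|Y-\nu+n|<\epsilon\}$$

satisfies $\operatorname{meas}(\Sigma_3^1\setminus\Gamma)<\epsilon$. Put $z=(\delta|v^1|Y,0)\in V$, with $\delta>0$ so small that $|z^1|\le g_1/2$. Let $\psi(r)=\max\{-1,\min\{r,1\}\}$, and define $y\in V_1$ by $(y,\gamma)=\int_\Gamma(v^1_\nu)^+\gamma_\nu$.

Take $f^p=0$, $\varphi=0$, $u_0=0$, $\mathcal L=-\ell'I$, and

$$\begin{aligned}
&\mathcal A^1(t,\xi)=\mathbb C_1(\xi-\varepsilon(z^1))+\ell't\,\varepsilon(z^1)-s\rho(t)\varepsilon(y),\qquad\mathcal A^2(t,\xi)=\mathbb C_2\xi,\\
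&j_p'(\beta)=-\mu_p\psi(\beta-z^p_\nu),\qquad\partial_\beta J_p(\zeta,\beta)=-m_p\psi\big(\beta-z^p_\nu+S(\zeta-z^{p'}_\nu)\big),\\
&\mathcal G(\beta)=L1_\Gamma|\beta-z^1_\nu|,\\
&\mathcal Q(t,\zeta,\beta)=b'1_\Gamma\min\big\{\zeta+|\beta-z^1_\nu-s\sigma(t)(v^1_\nu)^+|,\ \beta^+\big\},
\end{aligned}$$

with $j_p(0)=J_p(\zeta,0)=0$. These data belong to $\mathfrak D$. Set

$$\theta^*=z,\quad u^*=s\rho1_\Gamma(v^1_\nu)^+,\qquad\theta=z+s\sigma v,\quad u=s\rho1_\Gamma(v^1_\nu)^-.$$

For small $s$, both displacements lie in $K_1\times K_2$, and the truncation $\psi$ is inactive along them. On $\Gamma$ we have $z^1_\nu\ge\frac34\delta|v^1|$. So, for small $s$, the first entry attains the minimum in $\mathcal Q$ along both pairs. It equals $s(\rho+\sigma)(v^1_\nu)^+$ for the first pair and $s(\rho+\sigma)(v^1_\nu)^-$ for the second. Thus both pairs satisfy (1). Substitution gives $\mathcal F_p^*\equiv0$, so the first pair is a solution.

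For the second pair, $\mathcal F_2(t,\gamma)=s(r_2,\gamma-\theta^2)$. On $\Gamma\cap\{v^1\ne0\}$, the vector $\theta^1_\tau/(\delta|v^1|)$ lies within $2\epsilon$ of $-n$ when $s$ is small. Its direction $\hat n$ therefore lies within $4\epsilon$ of $-n$, and

$$\mathcal G(\theta^1_\nu)(|\gamma_\tau|-|\theta^1_\tau|)\ge sL\sigma1_\Gamma|v^1_\nu|\,\hat n\cdot(\gamma-\theta^1).$$

Using also $u-u^*=-s\rho1_\Gamma v^1_\nu$, we obtain $\mathcal F_1(t,\gamma)\ge s(\tilde r_1,\gamma-\theta^1)$. Here $\tilde r_1$ arises from $r_1$ by replacing $-n$ with $\hat n$ and restricting the friction and $P$ integrals to $\Gamma$. Hence $\|\tilde r_1-r_1\|\le c\sqrt\epsilon$, with $c$ independent of $\epsilon$, $s$ and $t$.

Choose $\epsilon$ with $c\sqrt\epsilon<\eta$. Maximizing over all of $V_p$ in the definition of $\Delta_p$ gives $\Delta_p\le\frac12\omega_ps^2(\|r_p\|+\eta)^2$, which implies (11). ∎

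By an *example* we mean data in $\mathfrak D$ having exactly one solution, together with an admissible pair such that $\theta(t)\ne\theta^*(t)$ for all $t$.

**Theorem 3.4:** *Fix any geometry as in Section 1, any constants as in Section 2, and $\omega_1,\omega_2>0$.*

*(i) Let $\Lambda<1$ and $0<A<1/(\varpi(1-\Lambda))$. For every $T$ there is an example with $\|\theta(t)-\theta^*(t)\|_V>A\,\mho(t)$ on $[0,T]$.*

*(ii) Let $\Lambda<1$. There is $c>0$ such that, for every $T$, some example satisfies*
$$\|\theta(t)-\theta^*(t)\|_V\ge c\,e^{\lambda_*t}\sup_{[0,T]}\mho\qquad\text{on }[0,T].$$

*(iii) If $\Lambda=1$, the conclusion of (i) holds for every $A>0$.*

**Proof:** In (i) and (ii), uniqueness comes from Theorem 3.1.

(i) Take $w$ from Proposition 2.1(i), and let $F_p=\pi_p(w)+(1-\Lambda)a_pw^p$. By (6), $(F_p,w^p)=a_p\|w^p\|^2$, and $F_p=0$ if $w^p=0$. Lemma 3.2(i) supplies $\mathbb C_p$ and $v^p$ with accuracy $\eta$. Apply Lemma 3.3 with $\sigma=1$ and $\ell'=b'=0$. As $\eta\to0$, we have $v\to w$ and $r_p\to(1-\Lambda)a_pw^p$. By (11), uniformly in $t$,

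$$\frac{\mho(t)}{\|\theta(t)-\theta^*(t)\|_V}\le\varpi(1-\Lambda)+o(1).$$

(ii) Take $w$ from Proposition 2.1(ii). Put $\lambda=\lambda_*$, $\kappa=b/(\lambda-b)$, and

$$F_1=\pi_1(w)+\frac\ell\lambda w^1+\kappa Pw^1,\qquad F_2=\pi_2(w).$$

Again $(F_p,w^p)=a_p\|w^p\|^2$, and Lemma 3.2(i) applies. Use Lemma 3.3 with $\ell'=\ell$, $b'=b$ and

$$\sigma=e^{\lambda t}+(1+2\kappa)e^{-\lambda t},\qquad\rho=\kappa(e^{\lambda t}-e^{-\lambda t}).$$

The equation for $\rho$ holds because $b(1+\kappa)=\kappa\lambda$. For fixed $T$ and $\eta\to0$, we have uniformly $r_2\to0$ and

$$r_1\to\frac{2\ell}\lambda\big((1+2\kappa)e^{-\lambda t}-\kappa\big)w^1+2\kappa(1+\kappa)e^{-\lambda t}Pw^1.$$

This limit is bounded on $[0,\infty)$. So, for $\eta$ small depending on $T$, (11) gives $\mho\le c's$ with $c'$ independent of $T$. At the same time, $\|\theta-\theta^*\|_V\ge\frac12se^{\lambda t}\|w\|_V$.

(iii) Replace both $a_p$ by $(1+\epsilon)a_p$. This gives a subclass of $\mathfrak D$ whose threshold number is $1/(1+\epsilon)$. For $\epsilon\le1$, the quantities $\|\cdot\|_V$, $\mho$ and $\varpi$ change by factors of at most $\sqrt2$. Apply (i) and let $\epsilon\downarrow0$. ∎

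**Remark 3.1:** Let $\Lambda<1$, and suppose that

$$\|\theta(t)-\theta^*(t)\|_V\le A\mho(t)+A'\int_0^te^{\lambda(t-s)}\mho(s)\,ds$$

holds throughout $\mathfrak D$, with positive constants independent of $T$. Part (ii) forces $\lambda\ge\lambda_*$. Part (i), at $t=0$, forces $A\ge1/(\varpi(1-\Lambda))$. The leading constant of (7) is therefore exact when $\omega_p\le1/a_p$ for both $p$. For larger parameters we determine it only up to the factor $\varpi$.

**Theorem 3.5:** *Let $\Lambda>1$. There are time-independent data in $\mathfrak D$ for which Problem 1.1 has two distinct solutions. One may take $\mathcal L=0$, $\mathcal Q=0$, $\varphi=0$ and $\mathcal A^p(\xi)=\mathbb C_p\xi$ with Hooke tensors $\mathbb C_p\ge a_pI$.*

**Proof:** Truncate and rescale the field in Proposition 2.1(i). We obtain $w\neq0$ such that $|w^p|\le g_p$ and, for each $p$, either $w^p=0$ or $D_p(w)>a_p\|w^p\|^2$. Let $S$, $n$ and $\pi_p$ belong to this $w$. Choose $\vartheta\in(0,1)$ with $\vartheta D_p(w)\ge a_p\|w^p\|^2$ for both $p$. Put $\epsilon=(1-\vartheta)/2$ and

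$$\phi_p(\beta)=\operatorname{sgn}(\beta)\min\big\{(|\beta|-\epsilon|w^p_\nu|)^+,\ \vartheta|w^p_\nu|\big\}.$$

This function is bounded and $1$-Lipschitz. It equals $0$ for $|\beta|\le\epsilon|w^p_\nu|$, and $\vartheta w^p_\nu$ for $|\beta-w^p_\nu|\le\epsilon|w^p_\nu|$. It vanishes identically where $w^p_\nu=0$. Take $u_0=0$, $f^2=0$, and

$$j_p'=-\mu_p\phi_p,\qquad\partial_\beta J_p(\zeta,\beta)=-m_p\big(\phi_p(\beta)+S\phi_{p'}(\zeta)\big),\qquad\mathcal G=L\big(\vartheta|w^1_\nu|-|\phi_1|\big),$$

with potentials normalized as before. These laws satisfy $\mathfrak h(J)$ and $\mathfrak h(\mathcal G)$. The tensors $\mathbb C_p\ge a_pI$ and the load $f^1$ are chosen last.

For $v\in V$, let $\Phi(v)^p$ minimize over $\gamma\in K_p$ the strongly convex functional

$$\tfrac12(C_p\gamma,\gamma)-(f^p,\gamma)+\int_{\Sigma_3^p}j_p'(v^p_\nu)\gamma_\nu+\int_{\Sigma_4}\partial_\beta J_p(v^{p'}_\nu,v^p_\nu)\gamma_\nu+\delta_{p1}\int_{\Sigma_3^1}\mathcal G(v^1_\nu)|\gamma_\tau|.\tag{12}$$

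Fixed points of $\Phi$ solve Problem 1.1 with $u=0$. Comparing optimality conditions gives

$$\|\Phi(v)-\Phi(\bar v)\|_V\le c\sum_p\|\phi_p(v^p_\nu)-\phi_p(\bar v^p_\nu)\|_{L^2(\partial\mathbb B_p)},$$

with $c$ independent of $\mathbb C_p$ and $f^1$. In particular, $\Phi$ is continuous and compact.

Let $\bar v\in\{0,w\}$ and $d=v^p_\nu-\bar v^p_\nu$. By the properties of $\phi_p$ and Hölder's inequality, the $p$th term of the sum is at most

$$\|d\|_{L^4}\big(\operatorname{meas}\{0<\epsilon|w^p_\nu|<|d|\}\big)^{1/4}=o(\|v-\bar v\|_V).$$

Hence there is $0<r<\|w\|_V/2$, independent of $\mathbb C_p$ and $f^1$, such that $\|\Phi(v)-\Phi(\bar v)\|_V\le r/2$ whenever $\|v-\bar v\|_V\le r$.

Suppose first that $(f^1,\gamma)=L\vartheta\int_{\Sigma_3^1}|w^1_\nu|\,n\cdot\gamma$. For $v=0$, the functional (12) is nonnegative, so $\Phi(0)=0$. For $v=w$, it equals $\frac12(C_p\gamma,\gamma)-(\vartheta\pi_p(w),\gamma)$. By (6) and Lemma 3.2(ii), we can choose the tensors so that $\|\Phi(w)-w\|_V<r/4$.

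Loads given by $L^2$ body forces are dense in $V_1$, and $\Phi$ depends Lipschitz continuously on $f^1$. Replace $f^1$ by such a load, changing $\Phi$ by less than $r/4$. Then $\Phi$ maps each of the disjoint closed balls of radius $r$ about $0$ and $w$ into itself. Schauder's theorem gives a fixed point in each. ∎

**Remark 3.2:** Theorems 3.4 and 3.5 concern the whole class $\mathfrak D$, as do bounds that depend only on the geometry and the constants. Their examples use heterogeneous anisotropic materials and position-dependent boundary laws, and those of Theorem 3.4 are prestressed. A particular material may behave better. We do not decide uniqueness at $\Lambda=1$, and we do not study existence for general data.

## 4. Application to trace conditions and to particular bodies

Let $M$ and $N$ be the norms of the trace maps from $V_1$ and $V_2$ into $L^2$ of the whole boundaries. Put

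$$\alpha_1=a_1-(\mu_1+m_1+L)M^2,\qquad\alpha_2=a_2-(\mu_2+m_2)N^2.$$

**Corollary 4.1:** *If $\alpha_1,\alpha_2>0$ and $m_1m_2M^2N^2<\alpha_1\alpha_2$, then $\Lambda<1$. Hence Theorem 3.1 applies for all $\omega_1,\omega_2>0$.*

**Proof:** The trace inequalities give

$$\|w\|_V^2-D(w)\ge\frac{\alpha_1}{m_1}\|w^1\|^2-2MN\|w^1\|\|w^2\|+\frac{\alpha_2}{m_2}\|w^2\|^2,$$

and the right side is a positive definite form in $(\|w^1\|,\|w^2\|)$. ∎

**Remark 4.1:** Thus the ratios $1/2$ and $1/\sqrt2$ in [2, Theorems 4.4 and 4.5] can both be raised to $1$, and the terms $1/(2\omega_p)$ can be dropped from the conditions.

In this comparison, the friction term printed in [2] as $LM$ is read as $LM^2$. The square is necessary. Take a geometry in which $\int_{\Sigma_3^1}|v_\nu||v_\tau|>0$ for some $v\in V_1$, and dilate it by a factor $R$. Both $M^2$ and $\sup_{\|v\|=1}\int_{\Sigma_3^1}|v_\nu||v_\tau|$ are multiplied by $R$. With $L=a_1/(2M)$ and small $\mu_p,m_p$, the printed condition holds, while $\Lambda\ge c\sqrt R$. For large $R$, Theorem 3.5 then gives two solutions.

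**Example 4.2:** Let $\Omega=(0,1)^{k-1}$, $\mathbb B_1=\Omega\times(-h_1,0)$ and $\mathbb B_2=\Omega\times(0,h_2)$. Clamp the two outer end faces, and take $\Sigma_4=\Omega\times\{0\}$ and $\Sigma_3^p=\emptyset$. Integration along the axis gives $\int_{\Sigma_4}|w^p_\nu|^2\le h_p\|w^p\|^2$. With $\Lambda_p=m_ph_p/a_p$ and $X_p=(a_p/m_p)^{1/2}\|w^p\|$, it follows that

$$D(w)\le\big(\sqrt{\Lambda_1}X_1+\sqrt{\Lambda_2}X_2\big)^2,\qquad R_\lambda(w)=\frac{\ell}{\lambda a_1}X_1^2.$$

Uniform axial strains give equality for any $X_1,X_2\ge0$. Therefore

$$\Lambda=\frac{m_1h_1}{a_1}+\frac{m_2h_2}{a_2},\qquad\text{and}\qquad\lambda_*=\frac{\ell\,(1-\Lambda_2)}{a_1(1-\Lambda)}\quad\text{if }\Lambda<1.$$

Finally, we show that large contrast is unavoidable in Theorem 3.5 when friction is what carries $\Lambda$ just past $1$. Let $\Lambda_0$ be the value of (4) for $L=0$. If $\mathbb B_1$ is of class $C^{1,1}$, its normal has a Lipschitz extension $\tilde\nu$. Let $c_0$ be the norm on $V_1$ of the map $v\mapsto(v\cdot\tilde\nu)\tilde\nu$.

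**Proposition 4.3:** *Let $\mathbb B_1$ be of class $C^{1,1}$ and let $\Lambda_0<1$. Consider data in $\mathfrak D$ with $\mathcal L=0$, $\mathcal Q=0$ and $\mathcal A^1(\xi)=\mathbb C\xi$, where $\mathbb C$ is a Hooke tensor and $a_1I\le\mathbb C\le Ba_1I$. If there are two distinct solutions, then $\Lambda>1$ and*

$$1-\Lambda_0\le2c_0\sqrt{\Lambda-1}\,\big(\sqrt B+2\sqrt\Lambda\big).$$

**Proof:** Let $w=\theta(t)-\theta^*(t)\ne0$ be the difference of the solutions at some time. Put

$$d=(w^1\cdot\tilde\nu)\tilde\nu,\qquad F=\frac L{m_1}\int_{\Sigma_3^1}|w^1_\nu||w^1_\tau|,\qquad A=\frac{D_1(w)}{m_1}-F.$$

Testing each solution with the other gives $(Cw^1,w^1)\le D_1(w)$ and $a_2\|w^2\|^2\le D_2(w)$. The test fields $\theta^1-d$ and $\theta^{*1}+d$ exchange the normal traces and preserve the tangential ones. They lie in $K_1$ and give $(Cw^1,d)\le m_1A$.

These three inequalities are homogeneous, so we may assume $\|w\|_V=1$. With $H=(C-a_1I)/m_1\ge0$, the first two yield

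$$1+(Hw^1,w^1)\le D(w)\le\Lambda.$$

In particular, $\Lambda\ge1$ and $F\ge D(w)-\Lambda_0\ge1-\Lambda_0$.

Let $\bar d=(d,0)$, so that $\|\bar d\|_V\le c_0$. The third inequality and the Cauchy–Schwarz inequality for $H$ give

$$(w,\bar d)_V\le A-(Hw^1,d)\le A+c_0\sqrt{B(\Lambda-1)}.$$

For $s>0$, adding $s\bar d$ multiplies $w^1_\nu$ by $1+s$ and leaves the other trace components unchanged. Hence

$$1+s(2A+F)\le D(w+s\bar d)\le\Lambda\big(1+2s(w,\bar d)_V+c_0^2s^2\big).$$

Since also $(w,\bar d)_V\le c_0$, we conclude that

$$F\le\frac{\Lambda-1}s+\Lambda c_0^2s+2c_0(\Lambda-1)+2c_0\sqrt{B(\Lambda-1)}.$$

Taking the infimum over $s>0$ gives the stated inequality, which in turn excludes $\Lambda=1$. ∎

For a fixed geometry of this kind and fixed $\Lambda_0<1$, such counterexamples therefore need a contrast $B$ of order at least $(\Lambda-1)^{-1}$ as $\Lambda\downarrow1$. We do not know whether this order is attained.
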